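# A decidable argumentation system for conflict-minimal paraconsistent $\mathcal{ALC}$ with unnamed individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Ontologies assembled from independent sources may contradict themselves. The paraconsistent logic LP keeps such ontologies from entailing everything, and a preference for interpretations with few conflicts restores inferences that LP gives up. Qiao and Roos gave an argumentation system for this preference in $\mathcal{ALC}$. Their ordering registers conflicts of named individuals only, so it loses conclusions even of consistent knowledge bases.

This paper extends the assumptions to unnamed individuals, described by the roles that lead to them, and determines when acceptance of a concept assertion can be decided. If an assumption excludes one conflict at the end of a role path, acceptance in all stable extensions is $\Pi^1_1$-complete. If an assumption may exclude a whole tree of conflicts, acceptance is 2ExpTime-complete, and $\Pi^p_2$-complete in data complexity. Nominals make it $\Pi^1_1$-complete again. Both systems agree with classical logic on consistent $\mathcal{ALC}$ knowledge bases. Decidability follows from a theorem about two-valued logic: instance checking over the homomorphism-minimal models of an $\mathcal{ALCI}$ knowledge base, with all roles and a given set of atomic concepts minimized, is 2ExpTime-complete.

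## Introduction

Knowledge on the semantic web has many authors, and nobody is in a position to keep it consistent. The three-valued logic LP tolerates contradictions, but it gives up inferences such as the disjunctive syllogism. Priest (1991) proposed to recover them by using only interpretations whose conflicts are minimal.

Qiao and Roos (2014) brought this idea to the description logic $\mathcal{ALC}$. They close an open branch of a semantic tableau by assuming that a conflict on the branch does not occur. These assumptions form arguments, which are evaluated under the stable semantics of Dung (1995). Their aim was a system that tolerates inconsistency and loses nothing on consistent knowledge. They left its computational cost and its extension to $\mathcal{SROIQ}$ for future work.

A tableau, however, introduces individuals that have no name in the knowledge base, and their ordering does not register the conflicts of those individuals. An assumption about such an individual has to describe it. The tableau supplies a description, namely the roles along which the individual was created. We can describe one conflict at a time, by a *path*, or several conflicts together, by a *tree*. Either way there are infinitely many assumptions, and the question is whether acceptance can still be decided.

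This paper answers that question for conclusions of the form $a:C$.

- Both systems are correct and complete for an ordering on interpretations that does not depend on how the knowledge base is written. Both give exactly the classical conclusions on consistent knowledge (Theorem 1).
- With trees, acceptance is 2ExpTime-complete (Theorem 2). This holds although a single conclusion may need infinitely many arguments.
- With paths, acceptance is $\Pi^1_1$-complete, so it has no sound and complete effective proof system. The same happens for trees once nominals are allowed, as they are in $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$ (Theorem 4).

So the larger set of assumptions is the decidable one. The reason is a general result on minimal models (Theorem 3). When models are compared by inclusion on a fixed domain, minimizing all predicates is undecidable already in $\mathcal{EL}$ (Di Stefano et al. 2025). We show that it is decidable in $\mathcal{ALCI}$, with arbitrary TBoxes, when models are compared by homomorphisms.

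The next two sections introduce the orderings and the arguments. We then prove correctness and completeness, the complexity bounds, and the undecidability results. A discussion of earlier work and the conclusions close the paper.

## Paraconsistent $\mathcal{ALC}$

**The language of $\mathcal{ALC}$.** We fix finite sets $\mathbf C$ of atomic concepts (*atoms*), $\mathbf R$ of roles and $\mathbf N\neq\varnothing$ of names. They are part of the input of every decision problem. Concepts are built with $\neg,\sqcap,\sqcup,\exists R$ and $\forall R$. A knowledge base $\Sigma$ is a finite set of inclusions $C\sqsubseteq D$ (the TBox) and assertions $a:C$ and $(a,b):R$ (the ABox). A conclusion $\varphi$ is always a concept assertion $a:C$.

A three-valued interpretation $I=\langle O,\pi\rangle$ assigns an object to each name and a binary relation to each role. To each atom $A$ it assigns sets $A^+,A^-$ with $A^+\cup A^-=O$. For other concepts:

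- $(\neg C)^+=C^-$ and $(\neg C)^-=C^+$;
- $(C\sqcap D)^+=C^+\cap D^+$ and $(C\sqcap D)^-=C^-\cup D^-$;
- $(\exists R.C)^+$ consists of the objects with some $R$-successor in $C^+$, and $(\exists R.C)^-$ of those with all $R$-successors in $C^-$.

The operators $\sqcup$ and $\forall R$ are the duals. By induction, $C^+\cup C^-=O$ for every $C$. We read $\top$ as $Z\sqcup\neg Z$ and $\bot$ as $Z'\sqcap\neg Z'$ for two reserved atoms. This reproduces the convention of Qiao and Roos that $\top$ and $\bot$ may be inconsistent.

A concept $C$ *holds* at $o$ if $o\in C^+$, and $I$ satisfies $a:C$ if $C$ holds at $\pi(a)$. Role assertions have their usual meaning. We write ${!A}$ for $A\sqcap\neg A$. Where ${!A}$ holds, there is a *conflict* on $A$. We call an atom *true* or *false* only where it has no conflict. An interpretation without conflicts is *classical*.

**The subsumption relation.** Qiao and Roos consider two readings of $C\sqsubseteq D$. One requires $C^+\subseteq D^+$ and $D^-\subseteq C^-$. The other requires $C^-\cup D^+=O$. All our results hold for both. Under either reading, the inclusion $\neg C\sqsubseteq C$ says that $C$ holds everywhere. We write it as $\Box C$, and we write $C\Rightarrow D$ for $\Box(\neg C\sqcup D)$.

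Every knowledge base has a model: take one object with all conflicts and all loops. Treating $A^+$ and $A^-$ as separate atoms translates the semantics into two-valued $\mathcal{ALC}$ in polynomial time (cf. Maier, Ma, and Hitzler 2013). Hence the compactness and Löwenheim–Skolem theorems are available.

**Conflict-minimal interpretations.** Qiao and Roos compare interpretations by the assertions $a:{!A}$ that they satisfy. The following example shows what this misses.

**Example 1.** The assertion $a:\exists R.(\neg A\sqcap(A\sqcup B))$ is consistent and classically entails $a:\exists R.B$. Give $a$ one unnamed $R$-successor, with a conflict on $A$ and with $B$ false. This model has no named conflict, so it is minimal in their ordering, and the conclusion is lost.

Minimizing all conflicts on a fixed domain has a different defect. Add the unrelated assertion $a:\exists S.{!A}$. The one-object model with a conflict on $A$ and with $B$ false is minimal on its domain, so again $a:\exists R.B$ is lost.

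We therefore record how each conflict is reached.

**Definition 1.** *Tree patterns* are given by the grammar
$$E::={!A}\mid E\sqcap E\mid\exists R.E\qquad(A\in\mathbf C,\ R\in\mathbf R).$$
*Path patterns* are those of the form $\exists R_1\cdots\exists R_k.{!A}$ with $k\ge0$.

We write $I\le_t J$ if every assertion $a:E$ with a tree pattern $E$ that is satisfied by $I$ is satisfied by $J$. The relation $\le_p$ is defined likewise with path patterns.

**Definition 2.** Let $*\in\{t,p\}$. A model $I$ of $\Sigma$ is *minimal* for $\le_*$ if $I\le_*J$ for every model $J\le_*I$ of $\Sigma$. We write $\Sigma\models_*\varphi$ if all these minimal models satisfy $\varphi$.

Knowledge bases with the same models clearly have the same conclusions. If no role occurs in $\Sigma$ or $\varphi$, all role edges can be deleted, and both relations coincide with that of Qiao and Roos.

A *homomorphism* $I\to J$ is a map that preserves names, role edges and conflicts. Its existence implies $I\le_tJ$, which implies $I\le_pJ$.

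## Arguments for conclusions about unnamed individuals

Every pattern satisfies $E^-=O$. So $a:E$ is satisfied exactly when it has the truth value CONFLICT. An *assumption* can thus keep the form used by Qiao and Roos: $\overline{\mathbb C}\,a:E$ states that $a:E$ is not a conflict. The *tree system* allows all tree patterns $E$, and the *path system* allows only path patterns.

**Definition 3.** An *argument* is a pair $(\Delta,\psi)$ of a finite set of assumptions and a concept assertion such that every model of $\Sigma\cup\Delta$ satisfies $\psi$. It *attacks* $(\Delta',\psi')$ if $\overline{\mathbb C}\psi\in\Delta'$. A set of arguments is a *stable extension* if the arguments attacked by its members are exactly those outside it.

Recognizing an argument is an ordinary $\mathcal{ALC}$ unsatisfiability test. In a tableau, $\overline{\mathbb C}\,a:E$ closes any branch whose role assertions and conflicts match $E$ at $a$. In Example 1, the branch with a conflict at the new $R$-successor is closed by $\overline{\mathbb C}\,a:\exists R.{!A}$.

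**Example 2.** Let $\Sigma=\{a:\exists R.{!A},\ a:\exists R.{!B},\ a:D\sqcup\exists R.({!A}\sqcap{!B})\}$. A tableau for $a:D$ has an open branch on which one individual has both conflicts. Each of the two path assumptions that would close it is refuted by $\Sigma$, and $\Sigma\not\models_pa:D$. But $\overline{\mathbb C}\,a:\exists R.({!A}\sqcap{!B})$ holds in every $\le_t$-minimal model, so $\Sigma\models_ta:D$.

The next example shows that acceptance need not be witnessed by finitely many arguments.

**Example 3.** Let $\mathbf N=\{a\}$ and let $\Sigma$ consist of
$$\Box(({!A}\sqcup{!B})\sqcap\exists R.\top),\qquad U\Rightarrow{!A}\sqcap\exists R.U,\qquad V\Rightarrow{!A}\sqcap\forall R.V,$$
$$a:{!G}\sqcup U,\qquad a:Q\sqcup({!G}\sqcap V).$$
A minimal model has no reachable conflict on $V$, since $V$ can be made false and $Q$ true. If it violated $a:Q$, it would therefore have a conflict on $G$ at $a$ and conflicts on $A$ along an infinite $R$-chain. The chain with only the conflicts on $A$, and with $U$ and $Q$ true, would be a smaller model. So $\Sigma\models_ta:Q$.

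Let $I_k$ be the chain with conflicts on $G$ at $a$, on $A$ at the first $k$ objects and on $B$ at the rest. Make $Q$ true and everything else false. This model is minimal, because $U$ cannot hold at $a$ in any model below it.

The assumptions of role depth less than $k$ that hold in $I_k$ also hold in the chain with conflicts on $G$ at $a$ and on $A$ everywhere. That chain is a model with $V$ true and $Q$ false. So an argument for $a:Q$ whose assumptions hold in $I_k$ has depth at least $k$. By Lemma 2 below, no finite set of arguments for $a:Q$ meets all stable extensions.

## Correctness and completeness proofs

In this section $*$ is either $t$ or $p$, and assumptions are those of the corresponding system.

**Theorem 1 (correctness and completeness).** *Let $\Sigma$ be an $\mathcal{ALC}$ knowledge base.*

1. *For every model $I$ there is a minimal model $J\le_*I$.*
2. *$\Sigma\models_*\varphi$ iff every stable extension contains an argument for $\varphi$.*
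3. *Suppose no role assertion connects $\mathbf N_1\subseteq\mathbf N$ with its complement. Let $\Sigma_1$ consist of the TBox and the assertions about $\mathbf N_1$, and suppose $\Sigma_1$ has a classical model. Then for $a\in\mathbf N_1$, $\Sigma\models_*a:C$ iff $\Sigma_1$ classically entails $a:C$.*

Let $\Omega(I)$ be the set of assumptions that hold in $I$. Call a set of assumptions *maximal* if it is maximal among those satisfiable together with $\Sigma$. The first lemma relates these sets to minimal models.

**Lemma 1.** *A model $I$ is minimal iff $\Omega(I)$ is maximal. Every set of assumptions satisfiable with $\Sigma$ extends to a maximal one.*

*Proof.* The first claim holds because $J\le_*I$ iff $\Omega(I)\subseteq\Omega(J)$. The second follows from compactness and Zorn's lemma. ∎

The second lemma relates them to stable extensions. Let $\mathrm{Arg}(\Omega)$ be the set of arguments whose assumptions lie in $\Omega$.

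**Lemma 2.** *The stable extensions are the sets $\mathrm{Arg}(\Omega)$ with $\Omega$ maximal.*

*Proof.* If $\Omega$ is maximal, then $\Sigma\cup\Omega$ entails a pattern assertion $\alpha$ iff $\overline{\mathbb C}\alpha\notin\Omega$. By compactness, $\mathrm{Arg}(\Omega)$ attacks exactly the arguments outside it.

Conversely, let $\mathscr E$ be stable. Let $\Omega$ contain $\overline{\mathbb C}\alpha$ iff no member of $\mathscr E$ concludes $\alpha$. Stability gives $\mathscr E=\mathrm{Arg}(\Omega)$.

Suppose a finite $\Delta\subseteq\Omega$ is unsatisfiable with $\Sigma$. Since $\Sigma$ has a model, $\Delta$ contains some $\overline{\mathbb C}\alpha$. Then $(\Delta,\alpha)\in\mathscr E$, contrary to $\overline{\mathbb C}\alpha\in\Omega$. So $\Sigma\cup\Omega$ is satisfiable. It entails every $\alpha$ with $\overline{\mathbb C}\alpha\notin\Omega$, so $\Omega$ is maximal. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 1. By the same lemma, $\Sigma\models_*\varphi$ iff $\Sigma\cup\Omega$ entails $\varphi$ for every maximal $\Omega$. Compactness and Lemma 2 give Part 2.

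For Part 3, let $I$ be a minimal model of $\Sigma$ and $K$ a classical model of $\Sigma_1$. Let $J$ be their disjoint union, with $\mathbf N_1$ interpreted in $K$ and the other names in $I$. Then $J$ is a model of $\Sigma$ and $J\le_*I$. So $J$ is minimal, which proves the direction from left to right.

Also $I\le_*J$, so in $I$ no conflict is reachable from $\mathbf N_1$. The part of $I$ reachable from $\mathbf N_1$ is then a classical model of $\Sigma_1$. This proves the other direction. ∎

Conclusions also pass under a quantifier, undisturbed by conflicts along other roles. This recovers $a:\exists R.B$ in the second half of Example 1.

**Proposition 1.** *Let $\mathbf N=\{a\}$. If $\{a:C\}\models_*a:D$ and $R$ does not occur in $C'$, then $\{a:\exists R.C,\ a:C'\}\models_*a:\exists R.D$.*

*Proof.* Let $I$ be a minimal model of the latter knowledge base, and let $C$ hold at the $R$-successor $x$ of $a$. Let $I_x$ be $I$ with the name $a$ moved to $x$. It suffices to show that $I_x$ is a minimal model of $a:C$.

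Let $J\le_*I_x$ satisfy $a:C$. Form $K$ from the disjoint union of $I$ and $J$ by adding a new object, named $a$. It copies from $a$ in $I$ the values of all atoms and the successors along all roles other than $R$. Its only $R$-successor is the object that $J$ names $a$.

Then $K$ is a model and $K\le_*I$, so $I\le_*K$. Applying this to the patterns $\exists R.E$ gives $I_x\le_*J$. ∎

## Decidability and complexity proofs

We now come to the main result. For data complexity we fix $\mathbf C$, $\mathbf R$, the TBox, the concept in $\varphi$, and a finite set of concepts that may occur in the ABox.

**Theorem 2 (the tree system).** *Deciding $\Sigma\models_t\varphi$ for $\mathcal{ALC}$ is 2ExpTime-complete. Its data complexity is in $\Pi^p_2$, and is $\Pi^p_2$-hard for some choice of the fixed parts.*

We derive the upper bounds from a theorem about two-valued $\mathcal{ALCI}$, which adds inverse roles $R^-$ to $\mathcal{ALC}$. Let $\mathbf M$ be a set of atoms. In the two-valued setting, a homomorphism preserves names, all roles, and membership in the atoms of $\mathbf M$. A model $I$ is *homomorphism-minimal* if $I\to J$ for every model $J$ with $J\to I$.

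**Theorem 3 (homomorphism-minimal models).** *Given a two-valued $\mathcal{ALCI}$ knowledge base $\mathcal K$, a set $\mathbf M$ and an assertion $a:C$, it is 2ExpTime-complete to decide whether all homomorphism-minimal models of $\mathcal K$ satisfy $a:C$. The data complexity is in $\Pi^p_2$.*

*The same assertions hold in the models that satisfy an inclusion-minimal set of Boolean conjunctive queries over $\mathbf M$, $\mathbf R$ and $\mathbf N$.*

A tree automaton reading $I$ can guess a model $J$ together with a homomorphism $J\to I$. The difficulty is the homomorphism back, which may relate different branches. We will replace $I$ by a structure for which any homomorphism back must be a right inverse of the guessed one. The absence of such an inverse can be expressed by a fixed point.

**Forests.** Write all concepts with $\neg,\sqcap,\exists$, and let $R$ range over roles and their inverses. Let $\mathrm{cl}$ consist of $\mathbf M$ and the subconcepts of $\mathcal K$ and $C$, and put $n=|\mathrm{cl}|$.

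A *type* is a subset of $\mathrm{cl}$ that respects $\neg$, $\sqcap$ and the inclusions of $\mathcal K$. A type $\tau'$ is an *$R$-partner* of $\tau$ if

- $D\in\tau'$ implies $\exists R.D\in\tau$, for all $\exists R.D\in\mathrm{cl}$, and
- $D\in\tau$ implies $\exists R^-.D\in\tau'$, for all $\exists R^-.D\in\mathrm{cl}$.

An *assignment* $\theta$ gives each name a type. It must have $D\in\theta(b)$ for each $b:D$ in $\mathcal K$, and $\theta(c)$ must be an $R$-partner of $\theta(b)$ for each $(b,c):R$ in $\mathcal K$.

**Definition 4.** A *forest* consists of disjoint, possibly infinite trees whose roots are the names. Every node $v$ has at most $n$ children and a label $m(v)\subseteq\mathbf M$. Each child is joined to its parent by exactly one role edge, in either direction. The only other edges are the role assertions of $\mathcal K$.

A *tableau model* is a forest with a type $\mathrm{tp}(x)$ at every node $x$, where $m(x)=\mathrm{tp}(x)\cap\mathbf M$ and the types of the roots form an assignment. The node $x$ has one child for each $\exists R.D\in\mathrm{tp}(x)$, and no others. That child is an $R$-neighbour of $x$, and its type is an $R$-partner of $\mathrm{tp}(x)$ containing $D$.

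Read the atoms of a tableau model off its types. Induction on concepts shows that $D\in\mathrm{cl}$ holds at $x$ iff $D\in\mathrm{tp}(x)$, so this is a model of $\mathcal K$. Conversely, every model $I$ receives a homomorphism from a tableau model with the same types at the names. It is obtained by repeatedly selecting a neighbour in $I$ for each existential restriction.

The first lemma reduces minimality to a statement about tableau models.

**Lemma 3.** *Let $\le$ be a preorder on the models of $\mathcal K$ that contains $\to$ and agrees with $\to$ on tableau models. Then some $\le$-minimal model violates $a:C$ iff*

$(\dagger)$ *some tableau model $J$ violates $a:C$ and has $J\to J'$ for every tableau model $J'\to J$.*

*Proof.* Let $I$ be minimal and violate $a:C$. Take a tableau model $J\to I$ that also violates it. If $J'\to J$, then $J'\le I$. Hence $J\le I\le J'$, and so $J\to J'$.

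Conversely, let $J$ be as in $(\dagger)$ and let $I\le J$. Take a tableau model $J'\to I$. Then $J'\le J$, so $J'\to J$. Hence $J\to J'\to I$, and $J$ is minimal. ∎

The next lemma removes all redundancy from a forest. A forest is *rigid* if its only endomorphism is the identity.

**Lemma 4.** *For every forest $F$ there is a rigid forest $F'$ with $F\to F'\to F$.*

*Proof.* Let $B_k$ be the finite set of nodes of depth at most $k$. Depth is distance from the set of roots, so every endomorphism maps $B_k$ into itself. Let $e_k$ be an endomorphism that minimizes the size of the image of $B_k$. The composition $e_0\circ\dots\circ e_j$ attains this minimum for every $k\le j$. By König's lemma, a single endomorphism $e$ attains it for all $k$.

The image of $e$ contains the roots and is closed under parents. So it induces a forest $F'$ with $F\to F'\to F$. Every endomorphism $g$ of $F'$ is injective, since otherwise $g\circ e$ would give some $B_k$ a smaller image.

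Suppose $g$ moves some node, and let $v$ be a moved node of least depth. Then $v$ has a parent, which $g$ fixes. So the map $g'$ that equals $g$ on the subtree of $v$ and is the identity elsewhere is an endomorphism. The node $g(v)$ is a neighbour of that parent other than $v$, so it lies outside the subtree of $v$. Hence $g'(g(v))=g(v)=g'(v)$, and $g'$ is not injective. This is a contradiction. ∎

We now attach two sets of types to each node. Informally, a type fits a node if it can be realized by a model that maps to the node. It is a loss if this can be done while leaving something at or below the node unused.

**Definition 5.** Let $F$ be a forest. A *witness* for $\exists R.D\in\tau$ at $v$ is a pair $(v',\tau')$, where $v'$ is an $R$-neighbour of $v$ and $\tau'\in\mathrm{Fit}(v')$ is an $R$-partner of $\tau$ containing $D$.

$\mathrm{Fit}$ is the largest family such that, for each $\tau\in\mathrm{Fit}(v)$, we have $\tau\cap\mathbf M\subseteq m(v)$ and every $\exists R.D\in\tau$ has a witness at $v$.

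$\mathrm{Loss}$ is the smallest family such that $\tau\in\mathrm{Loss}(v)$ whenever $\tau\in\mathrm{Fit}(v)$ and one of the following holds:

- (L1) $\tau\cap\mathbf M\ne m(v)$;
- (L2) $v$ has a child $u$ such that every $\exists R.D\in\tau$ has a witness $(v',\tau')$ at $v$ with $v'\neq u$ or $\tau'\in\mathrm{Loss}(u)$.

An assignment $\theta$ *fits* $F$ if $\theta(b)\in\mathrm{Fit}(b)$ for all names $b$. It is *lossy* if, in addition, $\theta(b)\in\mathrm{Loss}(b)$ for some $b$.

The following lemma is the central step. A *section* of a homomorphism $h:J\to F$ is a homomorphism $s:F\to J$ with $h\circ s=\mathrm{id}$.

**Lemma 5.** *Let $F$ be a forest and $\theta$ an assignment. Let $J$ range over tableau models whose roots have the types $\theta$.*

1. *$\theta$ fits $F$ iff $J\to F$ for some $J$.*
2. *$\theta$ is lossy iff, for some $J$, some homomorphism $J\to F$ has no section.*

*Proof.* (1) Given $h:J\to F$, the pairs $(h(x),\mathrm{tp}(x))$ satisfy the condition defining $\mathrm{Fit}$. So $\mathrm{tp}(x)\in\mathrm{Fit}(h(x))$ for all $x$.

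Conversely, if $\theta$ fits, build $J$ and $h$ from the roots downwards. At a node $x$, choose a witness $(v',\tau')$ at $h(x)$ for each $\exists R.D\in\mathrm{tp}(x)$. Create a child of type $\tau'$ and map it to $v'$.

(2) Suppose $\theta$ is not lossy, and let $h:J\to F$. We define a section $s$ from the roots downwards, maintaining
$$h(s(v))=v\quad\text{and}\quad\mathrm{tp}(s(v))\notin\mathrm{Loss}(v).$$
For names put $s(b)=b$. Let $x=s(v)$ be defined. Since (L1) fails, $m(x)=m(v)$.

Let $u$ be a child of $v$. The children $x'$ of $x$ supply witnesses $(h(x'),\mathrm{tp}(x'))$ for all existential restrictions in $\mathrm{tp}(x)$. Since (L2) fails, one of them has $h(x')=u$ and $\mathrm{tp}(x')\notin\mathrm{Loss}(u)$. Put $s(u)=x'$. Only one edge joins $v$ and $u$, so the edge joining $x$ and $x'$ has the same role and direction. The edges between roots are the same in $F$ and $J$. Hence $s$ is a section.

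Now suppose $\theta$ is lossy. Build $J$ and $h$ as in (1), with one extra rule. Whenever $\mathrm{tp}(x)\in\mathrm{Loss}(h(x))$ and (L1) fails, choose a child $u_x$ of $h(x)$ and the witnesses as in (L2). Do so in such a way that the types used at $u_x$ entered $\mathrm{Loss}(u_x)$ at an earlier stage of the fixed-point iteration than $\mathrm{tp}(x)$ entered $\mathrm{Loss}(h(x))$.

Assume that $h$ has a section $s$. Then $s$ is injective and maps only roots to roots. By induction on depth, it maps each child $u$ of $v$ to a child of $s(v)$. Indeed, $s(u)$ is a neighbour of $s(v)$ that is not a root, and the parent of $s(v)$, if there is one, is already the image of the parent of $v$.

Some node $v$ has $\mathrm{tp}(s(v))\in\mathrm{Loss}(v)$, because some root does. Choose one for which this happens at the earliest stage, and put $x=s(v)$. Since $s$ and $h$ preserve labels, (L1) fails, so $u_x$ is defined. The node $s(u_x)$ is a child of $x$ that $h$ maps to $u_x$. Its type therefore entered $\mathrm{Loss}(u_x)$ at an earlier stage. This is a contradiction. ∎

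The last lemma for Theorem 3 turns $(\dagger)$ into a property of a single forest. Rigidity is used in its proof but never has to be tested.

**Lemma 6.** *Condition $(\dagger)$ holds iff there is a forest $F$ such that*

- *(i) some assignment $\theta$ with $C\notin\theta(a)$ fits $F$, and*
- *(ii) no assignment is lossy for $F$.*

*Proof.* Let $J$ be as in $(\dagger)$. By Lemma 4, take a rigid $F$ with $J\to F\to J$. Lemma 5(1) gives (i).

If (ii) fails, some $h:J'\to F$ from a tableau model has no section. But $J'\to J$, so $J\to J'$, and there is a homomorphism $s:F\to J'$. Rigidity gives $h\circ s=\mathrm{id}$, a contradiction.

Conversely, (i) gives a tableau model $J\to F$ that violates $a:C$. If $J'\to J$, then $J'\to F$. By (ii) and Lemma 5(2), this homomorphism has a section. So $J\to F\to J'$. ∎

*Proof of Theorem 3.* Lemma 3 applies to $\to$ itself. It also applies to inclusion between sets of satisfied conjunctive queries. For tableau models, such an inclusion gives a homomorphism on each finite initial part, and König's lemma gives one on the whole. In both cases it remains to decide whether a forest satisfies (i) and (ii).

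We use the fact that emptiness of two-way alternating parity tree automata is decidable in time exponential in a polynomial of their size (Vardi 1998). Encode a forest by superimposing its trees on the full $n$-ary tree. For each name $b$, the label of a position says whether the tree of $b$ has a node there. If so, it gives the node's label and its edges to its parent and children. Correctness of an encoding is a local condition.

The automaton has states $\mathrm{fit}(b,\tau)$ and $\mathrm{loss}(b,\tau)$ for each name $b$ and type $\tau$, together with their duals. Its transitions transcribe Definition 5. A witness is reached by moving down, by moving up, or by changing $b$ at the root along a role assertion.

Staying forever in fit states is accepting, and staying forever in loss states is rejecting. For the duals it is the other way round. Fit states never call loss states, so this is a parity condition, and it computes the required greatest and least fixed points.

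The initial transition writes out (i) and (ii) as a Boolean combination over the at most $2^{n|\mathbf N|}$ assignments. The states, alphabet and transitions all have exponential size. This gives the 2ExpTime bound.

For data complexity, let $u$ be a child of a root $b$. Inside the subtree of $u$, Definition 5 refers to the rest of the forest only through $\mathrm{Fit}(b)$. Treating that set as a parameter gives a function
$$f_u:\mathrm{Fit}(b)\mapsto(\mathrm{Fit}(u),\mathrm{Loss}(u)),$$
whose first component is monotone. The pairs of an edge role and a function that arise in this way form a fixed finite list, independent of the ABox.

Guess a label and at most $n$ entries of this list for each name. A simultaneous greatest fixed point can be computed in nested fashion, so the guess determines $\mathrm{Fit}$ and then $\mathrm{Loss}$ at the roots in polynomial time. Guess the assignment in (i), and check (ii) in coNP. Non-entailment is thus in $\Sigma^p_2$.

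Hardness follows from the proof of Theorem 2 below, which reduces a 2ExpTime-hard problem to this one. ∎

One more lemma is needed for the lower bounds. From here on, interpretations are three-valued unless stated otherwise.

**Lemma 7.** *Let the atom $G$ occur neither in $\Sigma$ nor in $D$. Then $\Sigma\cup\{a:{!G}\sqcup D\}\models_ta:D$ iff for every model $I$ of $\Sigma$ there is a model $J\le_tI$ of $\Sigma\cup\{a:D\}$.*

*Proof.* Assume the entailment. Given $I$, put a conflict on $G$ everywhere, and take a minimal model of the extended knowledge base below the result. It satisfies $a:D$. Making $G$ false in it yields $J$.

Conversely, suppose a minimal model $I$ of the extended knowledge base violates $a:D$. Then it satisfies $a:{!G}$. Take $J\le_tI$ as in the statement and make $G$ false. This is a model of the extended knowledge base strictly below $I$, a contradiction. ∎

*Proof of Theorem 2.*

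**Upper bounds.** We build a two-valued knowledge base $\mathcal K$ with atoms $A^+,A^-,M_A$ for $A\in\mathbf C$, and an atom $\mathit{Real}$. For all roles $R\in\mathbf R$, atoms $A$ and names $b$ it contains
$$\top\sqsubseteq\exists R.\top,\qquad \mathit{Real}\sqsubseteq A^+\sqcup A^-,\qquad M_A\equiv \mathit{Real}\sqcap A^+\sqcap A^-,\qquad b:\mathit{Real}.$$
It also contains the translation of $\Sigma$, with all quantifiers and inclusions restricted to $\mathit{Real}$. The conclusion is translated likewise. Let $\mathbf M=\{M_A\mid A\in\mathbf C\}$, and define $\le_t$ on models of $\mathcal K$ by reading ${!A}$ as $M_A$.

Restricting a model of $\mathcal K$ to $\mathit{Real}$ gives a model of $\Sigma$ and adds no pattern assertion. Conversely, extend a model of $\Sigma$ by one object outside $\mathit{Real}$ that is a successor of every object, itself included, along every role. This gives a model of $\mathcal K$ with the same pattern assertions. Both operations preserve the truth value of the conclusion. Hence $\Sigma$ has a $\le_t$-minimal model violating it iff $\mathcal K$ has.

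To apply Lemma 3, we show that $J\le_tJ'$ implies $J\to J'$ for tableau models of $\mathcal K$. Their tree edges all point downwards, since no inverse role occurs. Write $x\preceq y$ if every tree pattern holding at $x$ in $J$ holds at $y$ in $J'$.

Let $x\preceq y$ and let $x'$ be an $R$-child of $x$. The $R$-successors $y_1,\dots,y_k$ of $y$ are finitely many, and $k\ge1$. If no $y_i$ had $x'\preceq y_i$, choose $E_i$ holding at $x'$ but not at $y_i$. Then $\exists R.(E_1\sqcap\dots\sqcap E_k)$ would contradict $x\preceq y$. So a homomorphism can be defined from the roots downwards. This is the step that needs tree patterns.

The upper bounds now follow from Lemma 3 and the upper bounds of Theorem 3.

**2ExpTime-hardness.** Alternating exponential space equals 2ExpTime (Chandra, Kozen, and Stockmeyer 1981). So it is 2ExpTime-hard to decide, given $k\geq2$ in unary and an alternating machine using fewer than $\ell=2^k$ cells, whether the machine accepts the empty input. We may assume that every configuration has two transitions, numbered 0 and 1, that these coincide initially, and that rejecting states loop.

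Write a configuration as $\#$ followed by $\ell-1$ cells. The head cell also records the state and the number of the transition to be taken, initially 0. Let $\Gamma$ be the resulting alphabet. Let $\iota(0),\dots,\iota(\ell)$ be the initial configuration followed by $\#$.

Let $\delta(\alpha,\beta,\gamma,d)$ be the set of symbols that may replace $\beta$ in the next configuration when its neighbours are $\alpha$ and $\gamma$. A new head cell in a universal state must record the number $d$. In an existential state it may record either number.

Consider a labelling $\lambda:\{0,1\}^*\to\Gamma$ and a branch $d_1d_2\cdots$ with labels $\gamma_0\gamma_1\cdots$. An *error* is either

- a position $i\le\ell$ with $\gamma_i\ne\iota(i)$, or
- a position $i+\ell$ with $i\geq1$ and $\gamma_{i+\ell}\notin\delta(\gamma_{i-1},\gamma_i,\gamma_{i+1},d_{i+\ell})$.

The branch is *bad* if it has no accepting head symbol, or has an error with no such symbol strictly before it. The machine accepts iff some labelling has no bad branch.

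Use the symbols of $\Gamma$ as atoms, and use two roles $R_0,R_1$. A further $k+1$ atoms hold a binary counter $c$. The tests on $c$ in square brackets below are Boolean concepts of polynomial size. The usual concept $\mathit{Inc}$, also of polynomial size, says that all successors have counter $c+1$. Put
$$\mathit{Go}_d(C)=\Big(\bigsqcup_{\gamma\text{ not accepting}}{!\gamma}\Big)\sqcap\exists R_d.C,\qquad \mathit{Go}(C)=\mathit{Go}_0(C)\sqcup \mathit{Go}_1(C).$$
With new atoms $P$, $W$ and $K_{\alpha\beta\gamma}$, let $\Sigma$ consist of
$$
\begin{aligned}
&\Box\big((\textstyle\bigsqcup_\gamma{!\gamma})\sqcap\exists R_0.\top\sqcap\exists R_1.\top\big),\\
&P\Rightarrow\big([c<\ell]\sqcap \mathit{Inc}\sqcap \mathit{Go}(P)\big)\sqcup\textstyle\bigsqcup_\gamma\big({!\gamma}\sqcap[c\le\ell,\ \iota(c)\ne\gamma]\big),\\
&W\Rightarrow \mathit{Go}(W)\sqcup\textstyle\bigsqcup_{\alpha,\beta,\gamma}\big({!\alpha}\sqcap \mathit{Go}({!\beta}\sqcap \mathit{Go}({!\gamma}\sqcap K_{\alpha\beta\gamma}\sqcap[c=1]))\big),\\
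&K_{\alpha\beta\gamma}\Rightarrow\big([c<\ell-1]\sqcap \mathit{Inc}\sqcap \mathit{Go}(K_{\alpha\beta\gamma})\big)\sqcup\big([c=\ell-1]\sqcap\textstyle\bigsqcup_{d,\ \eta\notin\delta(\alpha,\beta,\gamma,d)}\mathit{Go}_d({!\eta})\big).
\end{aligned}
$$
Let $\mathbf N=\{a\}$ and $D=W\sqcup(P\sqcap[c=0])$. Here $P$ walks to an error of the first kind. The atom $W$ either walks forever or stores three consecutive symbols in $K_{\alpha\beta\gamma}$, which then walks to an error of the second kind. No walk continues past an accepting symbol.

Let $I_\lambda$ be the binary tree with root $a$ whose only conflict at $w$ is on $\lambda(w)$, with all other atoms false. It is a model of $\Sigma$. By the first inclusion, every model receives a homomorphism from some $I_\lambda$.

If $\lambda$ has a bad branch, give $P$, $W$, the $K_{\alpha\beta\gamma}$ and the counter classical values that trace it. This yields a model of $\Sigma\cup\{a:D\}$ with the same edges and conflicts as $I_\lambda$.

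Conversely, let $J\le_tI_\lambda$ satisfy $\Sigma\cup\{a:D\}$. An object reached from $a$ along $w$ has no conflict except on $\lambda(w)$. So the auxiliary atoms behave classically there, and unfolding $D$ traces a bad branch of $\lambda$.

By Lemma 7, the machine accepts iff $\Sigma\cup\{a:{!G}\sqcup D\}\not\models_ta:D$.

**$\Pi^p_2$-hardness.** Take a formula $\forall X\exists Y\psi$ with $\psi$ in 3CNF. Use $a$, the clauses and the literals as names, and leave the TBox empty. The ABox contains:

- $(a,c):R$ for each clause $c$, and $(c,l):L_i$ if $l$ is its $i$-th literal;
- $(z,\neg z):S$ for each variable $z$;
- $x:{!T}\sqcup\forall S.{!T}$ for each $x\in X$, and $l:\neg V\sqcup{!T}$ for each literal $l$ over $X$;
- $y:\neg V\sqcup\forall S.\neg V$ for each $y\in Y$.

Let $D=\forall R.(\forall L_1.V\sqcup\forall L_2.V\sqcup\forall L_3.V)$. For a valuation $\nu$ of $X$, let $I_\nu$ consist of the names and the asserted edges. It has conflicts on $T$ at the literals true under $\nu$, and everything else is false. Each $I_\nu$ is a model, and every model receives a homomorphism from some $I_\nu$.

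If $\nu$ extends to a valuation satisfying $\psi$, making $V$ true at its true literals satisfies $a:D$ without new conflicts. Conversely, let a model $J\le_tI_\nu$ satisfy $a:D$. The literals at which $V$ holds in $J$ meet every clause, agree with $\nu$, and include no complementary pair. So $\nu$ extends to a satisfying valuation. Lemma 7 completes the reduction. ∎

## Undecidability proofs

Theorem 2 depends on two things. Patterns record which conflicts occur together, and models need no edges to named individuals beyond the asserted ones. Giving up either leads outside the arithmetical hierarchy. A *nominal* $\{b\}$ is a two-valued concept that holds exactly at $\pi(b)$.

**Theorem 4 (paths and nominals).** *The following problems are $\Pi^1_1$-complete:*

1. *$\Sigma\models_p\varphi$ for $\mathcal{ALC}$;*
2. *$\Sigma\models_t\varphi$ for $\mathcal{ALC}$ with nominals.*

We reduce from a tiling problem. An instance has a finite set $\Gamma$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq\Gamma^2$, and sets of *initial* and *marked* tiles. Each tile has a residue modulo 3, which increases by one along $\mathit{Hor}$ and is constant along $\mathit{Ver}$. Being marked is constant along $\mathit{Hor}$.

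A *solution* is a tiling of $\mathbb N^2$ with an initial tile at the origin and infinitely many marked tiles in the first column. It then has infinitely many marked tiles in every column.

**Lemma 8.** *The existence of a solution is $\Sigma^1_1$-hard.*

*Proof.* It is $\Sigma^1_1$-complete whether a finite tile set can tile $\mathbb N^2$ with a given tile occurring infinitely often in the first column (Harel 1986). Add to each tile a residue and two bits, *marked* and *initial*. The first bit is constant along rows. The second is constant along columns and is off in every right-hand neighbour. Allow both bits to be on only for the given tile. Solutions project to tilings of Harel's kind, and each of those extends to a solution. ∎

*Proof of Theorem 4.*

**Membership.** By compactness, a model $I$ is minimal iff each pattern assertion that it satisfies follows from $\Sigma$ and a finite subset of $\Omega(I)$. This remains true with nominals. Countable models suffice. Given a countable interpretation together with the extensions of all concepts, being a minimal model that violates $\varphi$ is thus an arithmetical condition. So non-entailment is in $\Sigma^1_1$.

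**Hardness for paths.** Use the tiles and $G,U,V,H,Q$ as atoms, and $X,Y,P,S$ as roles. The TBox is
$$
\begin{aligned}
(1)\quad&\Box\big((\textstyle\bigsqcup_\gamma{!\gamma})\sqcap\exists X.\top\sqcap\exists Y.\top\sqcap({!G}\sqcup U)\big),\\
(2)\quad&U\Rightarrow(\textstyle\bigsqcup_{\gamma\text{ unmarked}}{!\gamma})\sqcap\exists Y.U,\\
(3)\quad&V\Rightarrow{!G}\sqcap\textstyle\bigsqcup_{(\gamma,\gamma')\in \mathit{Hor},\,(\gamma,\gamma'')\in \mathit{Ver}}\big({!\gamma}\sqcap\forall X.(V\sqcap{!\gamma'})\sqcap\forall Y.(V\sqcap{!\gamma''})\big),\\
(4)\quad&H\Rightarrow{!G}\sqcap\forall X.H\sqcap\forall Y.H\sqcap\textstyle\bigsqcup_{(\gamma,\gamma')\in \mathit{Hor}}({!\gamma}\sqcap{!\gamma'}).
\end{aligned}
$$
Let $\mathit{Grid}=\forall S.(V\sqcap\bigsqcup_{\gamma\text{ initial}}{!\gamma})$. We may assume that these disjunctions are nonempty: the tile sets of Lemma 8 have unmarked tiles, and if another disjunction is empty there is no solution.

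Fix a tile $\gamma_0$. The ABox consists of
$$(c,c):X,\quad(c,c):Y,\quad c:{!\gamma_0}\sqcap{!G},\quad(c,b_0):S,\quad(b_0,b_1):X,$$
together with
$$(5)\qquad(c,b_0):P,\quad(c,b_1):P,\quad c:Q\sqcup(\mathit{Grid}\sqcap\exists P.H).$$
We show that a solution exists iff some $\le_p$-minimal model violates $c:Q$.

For $\lambda:\{X,Y\}^*\to\Gamma$, let $I_\lambda$ consist of $c$, the tree $\{X,Y\}^*$ with $b_0=\varepsilon$ and $b_1=X$, and the asserted edges. It has conflicts on $\lambda(w)$ and $G$ at $w$, and on $\gamma_0$ and $G$ at $c$. The atom $Q$ is true and everything else is false. This is a model. Choosing successors and tiles by (1), with $b_1$ as the $X$-successor of $b_0$, gives:

$(\ast)$ If ${!G}$ holds in a model $J$ at all objects reached from $b_0$ along $\{X,Y\}^*$, then $I_\lambda\to J$ for some $\lambda$.

Let $I$ be minimal and violate $c:Q$. Making $Q$ true and $V,H$ false everywhere gives a model below $I$. So no conflict on $V$ or $H$ is reachable from a name in $I$. Hence $V$ propagates along $X$ and $Y$ from $b_0$, and $H$ propagates from some $P$-successor of $c$. By $(\ast)$ we have $I_\lambda\to I$ for some $\lambda$. Minimality gives $I\le_pI_\lambda$.

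Thus $\lambda(w)$ is the only tile in conflict at an object reached from $b_0$ along $w$. By $\mathit{Grid}$ and (3), $\lambda(\varepsilon)$ is initial, and
$$(\lambda(w),\lambda(wX))\in \mathit{Hor},\qquad(\lambda(w),\lambda(wY))\in \mathit{Ver}.$$
The residue of $\lambda(w)$ is therefore that of $\lambda(\varepsilon)$ plus the number of letters $X$ in $w$.

By (1) and (4), some object reached from $c$ along $Pw$ has conflicts on both tiles of a pair in $\mathit{Hor}$. These tiles are distinct. In $I_\lambda$ the path $Pw$ leads only to $w$ and $Xw$. So the two tiles are $\lambda(w)$ and $\lambda(Xw)$, and the residues fix their order:
$$(6)\qquad(\lambda(w),\lambda(Xw))\in \mathit{Hor}.$$
Hence $(i,j)\mapsto\lambda(X^iY^j)$ is a tiling.

Suppose $\lambda(Y^j)$ were unmarked for all large $j$. Making $U$ true and $G$ false at these nodes of $I_\lambda$ would give a model strictly below $I$. So the tiling is a solution.

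Conversely, take a solution. Let $\lambda(w)$ be its tile at $(i,j)$, where $w$ has $i$ letters $X$ and $j$ letters $Y$. Extend $I_\lambda$ by a second copy of the tree, whose root is a $P$-successor of $c$ and whose node $w$ has conflicts on $\lambda(w)$, $\lambda(Xw)$ and $G$. Make $Q$ false, $V$ true on the first tree and $H$ true on the second. The result $I$ is a model that violates $c:Q$, and $I\le_pI_\lambda$.

Let $J\le_pI$ be a model. At an object reached from $b_0$ along $w$ in $J$, the only tile in conflict is $\lambda(w)$, and $U$ has no conflict. If $U$ held there, (2) would make every $\lambda(wY^j)$ unmarked, which is impossible. So ${!G}$ holds there by (1). Now $(\ast)$ gives $I_\lambda\to J$, necessarily for this same $\lambda$. Hence $I\le_pJ$, and $I$ is minimal.

**Hardness for nominals.** Add a name $b_2$, a role $S'$, and a copy of (4) for a new atom $H'$. Replace (5) by
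$$(c,b_2):P,\quad(c,b_2):S',\quad b_2:H',$$
$$c:Q\sqcup(\mathit{Grid}\sqcap\forall S'.H\sqcap\exists P.\{b_0\}\sqcap\exists P.\{b_1\}).$$
For $\mu:\{X,Y\}^*\to \mathit{Hor}$, define the model $I_{\lambda,\mu}$ like $I_\lambda$, with the new asserted edges and a second tree rooted at $b_2$. At node $w$ of that tree, $H'$ is true and there are conflicts on $G$ and on the two tiles of $\mu(w)$.

Let $I$ be $\le_t$-minimal and violate $c:Q$. As before, $V$ and $H$ have no reachable conflicts, and they propagate from $b_0$ and $b_2$ respectively. So some $I_{\lambda,\mu}\to I$, and hence $I\le_tI_{\lambda,\mu}$.

In $I$, the path $Pw$ leads from $c$ to conflicts on $\lambda(w)$ and $\lambda(Xw)$. In $I_{\lambda,\mu}$ it leads only to node $w$ of the second tree. So both tiles belong to $\mu(w)$. The residues again give (6), and the same argument as before yields a solution.

Conversely, define $\lambda$ from a solution as before, and put $\mu(w)=(\lambda(w),\lambda(Xw))$. Obtain $I$ from $I_{\lambda,\mu}$ by adding $P$-edges from $c$ to $b_0$ and $b_1$. Make $Q$ false, $V$ true on the first tree and $H$ true on the second. Then $I$ is a model that violates $c:Q$.

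The trees below $b_0$ and $b_1$ each map into the tree below $b_2$, preserving edges and conflicts. So the new edges create no new pattern assertion, and $I\le_tI_{\lambda,\mu}$.

Let $J\le_tI$ be a model. The first tree maps into $J$ as before. The atom $H'$ has no reachable conflict in $J$, so it propagates from $b_2$. At an object reached from $b_2$ along $w$, it forces conflicts on $G$ and on a pair of tiles, which can only be $\mu(w)$. Thus $I_{\lambda,\mu}\to J$, and $I$ is minimal. ∎

## Related Works

Minimal inconsistency in LP is due to Priest (1991). Crabbé (2011) showed by counterexamples that its first-order versions are sensitive to the choice of ordering. Paraconsistent description logics with monotonic entailment are studied by Maier, Ma, and Hitzler (2013) and by Bienvenu, Bourgaux, and Kozhemiachenko (2024). The idea of turning open tableau branches into arguments about conflicts is taken from Qiao and Roos (2014).

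Minimizing a set of sentences follows the format of adaptive logics (Batens 2007). The link between maximal consistent sets and extensions goes back to Poole (1988), Cayrol (1995) and Bondarenko et al. (1997). Parts 1 and 2 of Theorem 1 are instances of these known principles. The contribution of this paper lies in the choice of assumptions and in Theorems 2–4.

Unnamed individuals are an old obstacle for non-monotonic description logics. Baader and Hollunder (1995) found that Skolemizing defaults makes conclusions depend on syntax and can make them undecidable. They therefore restricted defaults to named individuals.

Circumscription does cover unnamed individuals. It is decidable when only concepts are minimized and roles vary (Bonatti, Lutz, and Wolter 2009; Lutz and Manière 2024). It can therefore decide fixed-domain minimization of conflicts, but with the loss of conclusions shown in Example 1. Minimizing roles leads to undecidability (Bonatti, Lutz, and Wolter 2009; Di Stefano et al. 2025). Theorem 3 avoids this by changing the comparison between models, without restricting the TBox. The $\Pi^p_2$ lower bound is in the style of Eiter and Gottlob (1993).

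The closest ordering to ours is the subset-simulation of Papacchini and Schmidt (2013), who give a tableau calculus that generates minimal models of modal formulas. We know of no earlier complexity result for entailment over such models under general TBoxes.

The closest technique is that of Botoeva et al. (2019). They use homomorphisms into forests and two-way automata to show that inseparability of $\mathcal{ALC}$ knowledge bases by unions of conjunctive queries is 2ExpTime-complete. Our sets $\mathrm{Fit}$ follow that approach, and the condition in Lemma 7 resembles their criterion. Their problem involves homomorphisms in one direction. Minimality also needs the homomorphism back, which Lemmas 4–6 handle. Lemma 4 constructs a core; see Bauslaugh (1995) for cores of infinite structures in general.

## Conclusions

Conflict-minimal reasoning in $\mathcal{ALC}$ can cover unnamed individuals, agree with classical logic on consistent knowledge, be captured by finite arguments, and remain decidable. Assumptions that exclude trees of conflicts achieve this for concept assertions, at exactly doubly exponential cost. Assumptions that exclude one path at a time admit no sound and complete effective proof system. With nominals, neither do tree assumptions, so an effective system for $\mathcal{SROIQ}$ would need a different ordering.

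It remains open whether Theorem 3 extends to transitive roles. It would also be useful to find fragments in which the tree system is no harder than classical reasoning.
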